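# Sharp Bounds for Concave Nonseparable Models with a Binary Instrument, and the Limits of Quantile-by-Quantile Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines what concavity reveals about a nonseparable triangular model with scalar unobservables and a binary instrument. We assume that the data generating process is smooth, and that the two first-stage distributions have bounded, overlapping supports and do not cross. We characterize the closure of the identified set of each structural quantile curve by an observable differential equation. This yields sharp bounds and a necessary and sufficient condition for point identification. We then show that no method using concavity at one quantile at a time, including that of Ishihara (2021), is sharp in general. In one example the structural median is point identified, but if concavity is waived for the top one percent of the unobservable, it can lie anywhere between the true first and 99th structural percentiles. In contrast, under a negative second derivative, a regular density, and a vanishing additive shift in the first stage, the sharp interval is asymptotically three quarters as long as Ishihara's.

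## 1 Introduction

This study concerns the triangular system

$$
Y=g(X,\epsilon),\qquad X=h(Z,\eta), \tag{1}
$$

in which the outcome $Y$ and the endogenous variable $X$ are continuous scalars, the instrument $Z$ takes the values 0 and 1, and each equation is strictly increasing in its scalar unobservable. We normalize $\epsilon$ to be uniform, so that $g(\cdot,e)$ is the structural quantile curve at level $e$.

D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify $g$ when the distribution functions of $X$ given $Z=0$ and $Z=1$ meet. An instrument that moves everybody in one direction, such as a cash transfer, need not produce a meeting point. For that case, Ishihara (2021) obtains finite bounds from monotonicity or concavity in $x$. He does not claim that they are sharp, and he gives only sufficient conditions for point identification. His bounds on $g(x,e)$ use the shape restriction only at the level $e$.

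We ask how far the bounds under concavity can be improved. Under his support conditions and a smoothness condition on the data generating process, we obtain four results.

1. **Sharp bounds.** The data determine a second-order differential equation, whose solutions we call chords. Up to closure, the identified set of $g(\cdot,e)$ consists of the curves that match the data and lie above every chord whose endpoints they lie above (Theorem 1). The sharp upper bound comes from the highest solution of a two-point boundary value problem (Theorem 2).

2. **Point identification.** The instrument links each $x$ to a finite set of treatment values, its orbit. The curve $g(\cdot,e)$ is point identified if and only if its second derivative vanishes somewhere on almost every orbit (Theorem 3).

3. **A limit on quantile-by-quantile methods.** For each $\delta\in(0,1/2)$, we construct a model in which $g(\cdot,e)$ is point identified for all $e\ge\delta$. Yet, for $e\in[\delta,1-\delta]$, any valid interval for $g(x,e)$ that does not use concavity above the level $1-\delta$ contains $[g(x,\delta),g(x,1-\delta)]$ (Theorem 4).

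4. **The exact gain for small shifts.** Suppose that $\partial_x^2g<0$, the unobservables satisfy a density condition, and the instrument shifts $X$ by $\rho\to0$. Then Ishihara's upper bound is sharp to leading order, while his lower bound is twice as far from the truth as necessary (Theorem 5).

Other quantiles matter because a concave curve that matches the data need not belong to any admissible structural function. The region above it must be filled by further concave curves that match the data, and these cannot pass through a chord. Thus information travels from higher quantiles to lower ones.

Concavity has been used for partial identification by Manski (1997), Okumura and Usui (2014), and D'Haultfœuille, Hoderlein, and Sasaki (2023). Restrictions across quantile levels appear in other models in Khan and Tamer (2026) and Kurisu, Okamoto, and Otsu (2026). For model (1), Torgovitsky (2015) and Ishihara (2021) describe the identified set through an independence condition on the whole function $g$. Our Lemma 2 restates that description in convenient coordinates. To our knowledge, sharp bounds under concavity have not been derived for this model.

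Our tools are classical. Defining concavity through a family of curves other than lines goes back to Beckenbach (1937). We use the method of Perron (1923), which Fountain and Jackson (1962) apply to ordinary differential equations, and the sweeping form of the maximum principle associated with Serrin and McNabb (1961). The additional step here is to carry out Perron's method on entire structural functions, while preserving strict monotonicity in the unobservable.

Section 2 lists the assumptions. Section 3 reviews the existing bounds and introduces chords. Section 4 gives the sharp bounds, and Section 5 compares them with the existing ones. Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Let $0<P(Z=1)<1$. Write $\mathcal X$ and $\mathcal X_z$ for the interiors of the supports of $X$ and of $X$ given $Z=z$.

**Assumption 1.** $Z$ is independent of $(\epsilon,\eta)$, and $\epsilon$ and $\eta$ are uniform on $(0,1)$. The function $F_{\epsilon|\eta}(e|v)$ is continuous on $(0,1)^2$, and each $F_{\epsilon|\eta}(\cdot|v)$ is an increasing bijection of $(0,1)$.

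**Assumption 2.** (i) $g$ is continuous, and each $g(x,\cdot)$ is an increasing bijection from $(0,1)$ onto an open interval $\mathcal Y$ that does not depend on $x$. (ii) Each $h(z,\cdot)$ is continuous and strictly increasing.

**Assumption 3.** $\mathcal X_z=(\underline x_z,\overline x_z)$ with $-\infty<\underline x_1<\underline x_0<\overline x_1<\overline x_0<\infty$, and $F_{X|Z}(x|0)<F_{X|Z}(x|1)$ on $\mathcal X$.

These are Assumptions 1–5 of Ishihara (2021), expressed in terms of the unobservables. Under them, the map

$$
\pi(x)\equiv Q_{X|Z}\big(F_{X|Z}(x|0)\,|\,1\big),
$$

where $Q$ denotes a quantile function, is an increasing bijection from $\mathcal X_0$ to $\mathcal X_1$ with $\pi(x)<x$.

**Assumption 4 (Concavity).** $g(\cdot,e)$ is concave for every $e\in(0,1)$.

**Assumption 5 (Smoothness).** $g$ extends to a $C^3$ function on $\overline{\mathcal X}\times(0,1)$ with $\partial_eg>0$. The map $\pi$ extends to a $C^2$ diffeomorphism from $\overline{\mathcal X}_0$ to $\overline{\mathcal X}_1$.

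Assumption 5 is additional to Ishihara's assumptions. We impose it on the true model only, so competing structural functions need not be smooth.

For $E\subset(0,1)$, let $\mathcal G_I(E)$ be the set of functions $\tilde g$ with two properties. First, $\tilde g$ is the outcome function of some model that satisfies Assumptions 1–3 and generates the observed distribution of $(Y,X,Z)$. Second, $\tilde g(\cdot,e)$ is concave for all $e\in E$. The identified set under concavity is $\mathcal G_I^C\equiv\mathcal G_I((0,1))$, and the sharp bounds are

$$
\underline B(x,e)\equiv\inf_{\tilde g\in\mathcal G_I^C}\tilde g(x,e),\qquad
\overline B(x,e)\equiv\sup_{\tilde g\in\mathcal G_I^C}\tilde g(x,e).
$$

## 3 Basic idea of identification

Using the continuous versions of the conditional distributions, define

$$
T_{x,1}(y)\equiv Q_{Y|X,Z}\big(F_{Y|X,Z}(y|x,0)\,|\,\pi(x),1\big),\qquad x\in\mathcal X_0 .
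$$

Since $F_{Y|X,Z}(g(x,e)|x,z)=F_{\epsilon|\eta}(e|F_{X|Z}(x|z))$, this map sends $g(x,e)$ to $g(\pi(x),e)$. Composing these maps or their inverses gives observable maps $T_{x,n}$, $n\in\mathbb Z$, with

$$
g(\pi^n(x),e)=T_{x,n}(g(x,e)) \tag{2}
$$

whenever $\pi^n(x)$ is defined. This relation is due to D'Haultfœuille and Février (2015) and Torgovitsky (2015). The *orbit* of $x$ is the finite set of all such $\pi^n(x)$, including $x$ itself.

A *curve* is a continuous function $\gamma:\mathcal X\to\mathcal Y$. It is *invariant* if $\gamma(\pi(x))=T_{x,1}(\gamma(x))$ on $\mathcal X_0$. Its *mass* is

$$
M(\gamma)\equiv P(Y\le\gamma(X)).
$$

Every $\tilde g(\cdot,e)$ with $\tilde g\in\mathcal G_I(\emptyset)$ is an invariant curve of mass $e$.

### 3.1 Review of Ishihara (2021)

Let $T^{CU}_{x',x}(y)$ be the largest $y'$ such that

$$
(1-s)T_{x',n}(y')+sT_{x',n-1}(y')\le T_{x,m}(y) \tag{3}
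$$

for all $n,m\in\mathbb Z$ and $s\in[0,1]$ with $\pi^m(x)=(1-s)\pi^n(x')+s\pi^{n-1}(x')$. Let $T^{CL}_{x',x}$ be the inverse of $T^{CU}_{x,x'}$. Define $b^L(x,e)$ and $b^U(x,e)$ as the respective solutions $y$ of

$$
P\big(Y\le T^{CU}_{X,x}(y)\big)=e,\qquad P\big(Y\le T^{CL}_{X,x}(y)\big)=e .
$$

Ishihara's lower bound $B^{CL}(x,e)$ is the supremum, over $x_1<x<x_2$, of the value at $x$ of the line through $(x_1,b^L(x_1,e))$ and $(x_2,b^L(x_2,e))$. His upper bound $B^{CU}(x,e)$ is the infimum, over pairs with $x_1$ strictly between $x$ and $x_2$, of the value at $x$ of the line through $(x_1,b^U(x_1,e))$ and $(x_2,B^{CL}(x_2,e))$. His Theorem 2 and its proof show that

$$
b^L\le\tilde g\le b^U\quad\text{and}\quad B^{CL}\le\tilde g\le B^{CU}\qquad\text{for all }\tilde g\in\mathcal G_I^C. \tag{4}
$$

At a given level $e$, that proof needs only $\tilde g\in\mathcal G_I(\{e\})$.

### 3.2 Chords

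Let $\alpha$ be a $\mathcal Y$-valued function on a compact subinterval of $\mathcal X$, with a Lipschitz derivative. Relation (2) transports it to functions $\alpha_n$ defined by $\alpha_n(\pi^n(x))=T_{x,n}(\alpha(x))$. Write $S(x,y)=T_{x,n}(y)$, and let subscripts on $S$ denote partial derivatives. By the chain rule,

$$
\{(\pi^n)'(x)\}^2\,\alpha_n''(\pi^n(x))=S_y\,\{\alpha''(x)-H_n(x,\alpha(x),\alpha'(x))\}, \tag{5}
$$

where

$$
H_n(x,y,p)\equiv\frac1{S_y}\left\{\frac{(\pi^n)''}{(\pi^n)'}(S_x+S_yp)-S_{xx}-2S_{xy}p-S_{yy}p^2\right\}.
$$

Let $H(x,y,p)$ be the minimum of $H_n(x,y,p)$ over the $n$ for which $\pi^n(x)$ exists. This function is determined by the data. We call $\alpha$ a *chord* if

$$
\alpha''=H(x,\alpha,\alpha')\quad\text{almost everywhere.} \tag{6}
$$

Thus all transported copies of a chord are concave, and on almost every orbit one of them has zero curvature.

A curve $\gamma$ has the *chord property* if, for every $[a,b]\subset\mathcal X$ and every chord $\alpha$ on $[a,b]$,

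$$
\alpha(a)\le\gamma(a)\ \text{ and }\ \alpha(b)\le\gamma(b)\quad\Longrightarrow\quad\alpha\le\gamma\ \text{ on }[a,b].
$$

To see why structural curves have this property, suppose that $\alpha$ rises above $\tilde g(\cdot,e)$ between its endpoints. Take the highest level $e^*>e$ whose curve meets $\alpha$. That curve is concave and invariant, and it touches $\alpha$ from above at an interior point. A maximum principle forces the two to coincide, which is impossible at the endpoints. The argument uses concavity at $e^*$, a level that may be far from $e$.

## 4 Sharp bounds under concavity

### 4.1 The identified set

Our first result shows that chords are the only obstruction. Let $\Gamma_e$ be the set of invariant curves of mass $e$ that have the chord property.

**Theorem 1.** *Under Assumptions 1–5, for every $e\in(0,1)$,*

$$
\{\tilde g(\cdot,e):\tilde g\in\mathcal G_I^C\}\ \subset\ \{\tilde g(\cdot,e):\tilde g\in\mathcal G_I([e,1))\}\ \subset\ \Gamma_e ,
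$$

*and the first set is dense in $\Gamma_e$ in the supremum norm. For every $x\in\mathcal X$, the identified set of $g(x,e)$ is an interval with endpoints*

$$
\underline B(x,e)=\inf_{\gamma\in\Gamma_e}\gamma(x),\qquad\overline B(x,e)=\sup_{\gamma\in\Gamma_e}\gamma(x).
$$

The theorem replaces the search for a function of two variables by conditions on a single curve. It also gives sharp bounds on every continuous functional of that curve, such as the quantile effect $g(x',e)-g(x,e)$. Moreover, once concavity is imposed at $e$ and above, imposing it below $e$ does not change these bounds.

**Remark 1.** Suppose that $g(x,e)=\mu(x)+\sigma(x)q(e)$ and $\mathcal Y=\mathbb R$, so that each $T_{x,n}$ is affine. If $\gamma$ is concave and invariant and $\lambda\in(0,1)$, the curves $(1-\lambda)\gamma+\lambda g(\cdot,e')$, $e'\in(0,1)$, are also concave and invariant. Indexed by mass, they form an element of $\mathcal G_I^C$ by Lemma 2, so they have the chord property. For $e'$ near 1, they decrease to $\gamma$ as $\lambda\downarrow0$, so $\gamma$ has the chord property too. Hence other quantiles add nothing in such location-scale models.

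### 4.2 The upper bound

Let $J_x=[\pi(x),x]$ if $x\in\mathcal X_0$, and $J_x=[x,\pi^{-1}(x)]$ otherwise. A *loop through* $(x,y)$ is an invariant curve with $\gamma(x)=y$ whose restriction to $J_x$ is a chord.

Invariance fixes the value at the other end of $J_x$ and determines the curve outside $J_x$. Loops are therefore found by solving (6) and searching over one number, the slope at $x$. We do not assume that the solution is unique.

**Theorem 2.** *Under Assumptions 1–5, each $(x,y)\in\mathcal X\times\mathcal Y$ has a loop through it that lies weakly above all others. If $G_x(y)$ denotes the mass of this loop, then*

$$
\overline B(x,e)=\sup\{y\in\mathcal Y:G_x(y)<e\}.
$$

We have no comparable reduction for the lower bound, which remains the variational problem of Theorem 1.

### 4.3 Point identification

**Theorem 3.** *Under Assumptions 1–5, the following are equivalent for each $e\in(0,1)$.*

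*(i) $g(x,e)$ is point identified for all $x\in\mathcal X$.*

*(ii) $g(x,e)$ is point identified for some $x\in\mathcal X$.*

*(iii) For almost every $x\in\mathcal X$, the orbit of $x$ contains a zero of $\partial_x^2g(\cdot,e)$.*

Ishihara (2021, Theorem 4) proves point identification, without smoothness, when $g$ is linear on $[\pi(\tilde x),\pi^{-1}(\tilde x)]$ for some $\tilde x$. Under smoothness, linearity on $[\pi(\tilde x),\tilde x]$ is enough, because this interval meets every orbit. The linear part may also be broken into many short, separated pieces, as in the next example.

## 5 How far the existing bounds can be improved

### 5.1 Identification from the upper tail

**Theorem 4.** *Let $\delta\in(0,1/2)$. There is a model satisfying Assumptions 1–5, with $X=2\eta+1-Z$ and a $C^\infty$ function $g$ that is increasing in $x$, such that:*

*(i) $g(\cdot,e)$ is point identified under concavity for every $e\in[\delta,1)$.*

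*(ii) For every $x\in\mathcal X$ and all $e,e'\in[\delta,1-\delta]$, there is a $C^\infty$ function $\tilde g\in\mathcal G_I((0,1-\delta])$, increasing in $x$ at all levels, with $\tilde g(x,e)=g(x,e')$.*

Consider any bounds that are valid under Assumptions 1–3, monotonicity, and concavity at the levels up to $1-\delta$. In this model, they must contain

$$
[\,g(x,\delta),\ g(x,1-\delta)\,]\qquad\text{for all }x\in\mathcal X\text{ and }e\in[\delta,1-\delta],
$$

although the identified set is a point. This applies to Ishihara's bounds under monotonicity, concavity, or both. It also applies to any refinement that uses concavity only at the target level, or jointly on any collection of levels in $(0,1-\delta]$. The competitors satisfy the full independence assumption, so the loss is due entirely to the shape restriction in the upper tail.

**Remark 2.** The gap does not depend on exact linearity. Let $\Phi$ be the standard normal distribution function and let $\lambda\in(0,1)$. A variant of the example has $\partial_x^2g\le-\lambda$ everywhere and still satisfies (ii). Its sharp bounds lie within $\lambda/8$ of $g(x,e)$ whenever $\Phi^{-1}(e)\ge\Phi^{-1}(\delta)+\lambda/8$, whereas the displayed interval has length $2\Phi^{-1}(1-\delta)$.

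### 5.2 Small shifts

The next result gives the exact gain when the instrument shifts $X$ by a small constant.

**Theorem 5.** *Let $X=k(\eta)+\rho(1-Z)$, where $k$ is an increasing homeomorphism of $(0,1)$. Suppose that Assumptions 1 and 2 hold and that only $\rho$ varies. Suppose also that:*

*(a) $g$ is $C^3$ on $[0,2]\times(0,1)$, with $\partial_eg>0$ and $\partial_x^2g<0$.*

*(b) $(k(\eta),\epsilon)$ has a continuous density on $(0,1)^2$ that is bounded on $(0,1)\times E$ for each compact $E\subset(0,1)$.*

*Fix $x,e\in(0,1)$ and define*

$$
D(x,e)\equiv\partial_eg(x,e)\min_{x'\in[0,1]}\frac{-\partial_x^2g(x',e)}{\partial_eg(x',e)}>0 .
$$

*Then, at $(x,e)$ and up to errors $o(\rho^2)$ as $\rho\downarrow0$,*

$$
\underline B=g-\frac{\rho^2D}{24},\qquad\overline B=g+\frac{\rho^2D}{12},\qquad
B^{CL}=g-\frac{\rho^2D}{12},\qquad B^{CU}=g+\frac{\rho^2D}{12}.
$$

*In particular, $(\overline B-\underline B)/(B^{CU}-B^{CL})\to3/4$.*

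The limiting ratio depends neither on $g$ nor on the dependence between $\epsilon$ and $\eta$.

## 6 Conclusions

For smooth models with bounded, overlapping, non-crossing first-stage distributions, we obtained sharp bounds under concavity and an exact condition for point identification. In the small-shift setting of Theorem 5, the existing interval can asymptotically be shortened by one quarter and no more. In other models a wide interval can be reduced to a point, but only by using concavity in the extreme upper tail of the unobservable. Sharp bounds under monotonicity and concavity together, the nonsmooth case, and inference are not treated here.

## Appendix: Proofs

Assumptions 1–5 are maintained in Lemmas 1–7. "Periodic" means periodic with period one. Put $U=\Phi^{-1}(\epsilon)$ and $\bar g(x,u)=g(x,\Phi(u))$. Subscripts on $\bar g$ denote partial derivatives.

### A.1 Coordinates

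We first construct an increasing $C^2$ diffeomorphism $\theta:\overline{\mathcal X}\to[0,L]$ with

$$
\theta(\pi(x))=\theta(x)-1 .
$$

On $[\underline x_1,\underline x_0]$, choose a $C^2$ function with $\theta'>0$ and $\theta(\underline x_1)=0$, whose value and first two derivatives at $\underline x_0$ agree with those of $1+\theta\circ\pi$. Extend it by $\theta=1+\theta\circ\pi$. Finitely many steps suffice, because $x-\pi(x)$ is bounded away from zero. Moreover, $L=1+\theta(\overline x_1)>2$, and $\pi^n(x)$ exists exactly when $0<\theta(x)-n<L$.

The *profile* of a function $\gamma$ is the function $\phi$ defined by

$$
\gamma(x)=\bar g(x,\phi(\theta(x))).
$$

By (2), invariant curves correspond one-to-one to continuous periodic profiles on $\mathbb R$. The true curves have constant profiles.

Let $\tau=\theta(h(1,\eta))$. Then $\theta(X)-\tau$ is an integer, and the support of $\tau$ contains $[0,1]$. The mass of the curve with profile $\phi$ is

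$$
M(\phi)=P(U\le\phi(\tau))=E\big[F_{\epsilon|\eta}(\Phi(\phi(\tau))\,|\,\eta)\big].
$$

Hence $M$ is continuous in the supremum norm, and $M(c)=\Phi(c)$ for constants. It is also strictly monotone: $\phi\le\psi$ and $\phi\ne\psi$ imply $M(\phi)<M(\psi)$.

With $x=\theta^{-1}(t)$, define

$$
f(t,u,p)\equiv-\frac{\bar g_{xx}+(2\bar g_{xu}\theta'+\bar g_u\theta'')p+\bar g_{uu}\theta'^2p^2}{\bar g_u\theta'^2},\qquad
f^*(t,u,p)\equiv\min_{n\in\mathbb Z:\ 0<t-n<L}f(t-n,u,p). \tag{A.1}
$$

The function $f^*$ is measurable and periodic in $t$. On bounded sets of $(u,p)$, it is bounded and Lipschitz in $(u,p)$, uniformly in $t$.

A Lipschitz function on an interval is a *supersolution* if $\phi''\le f^*(t,\phi,\phi')$ in the sense of distributions on the interior. It is a *solution* if $\phi'$ is Lipschitz and equality holds almost everywhere. The second derivative of a supersolution on a compact interval is bounded above. Its one-sided derivatives therefore exist, and $\phi'(t+)\le\phi'(t-)$. Let $\mathcal S$ be the set of periodic supersolutions on $\mathbb R$.

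**Lemma 1.** *An invariant curve is concave if and only if its profile is in $\mathcal S$. A function on $[a,b]\subset\mathcal X$ is a chord if and only if its profile is a solution.*

*Proof.* Under either condition in the first statement, $\gamma$ and $\phi$ are locally Lipschitz with derivatives of locally bounded variation. Differentiating $\gamma'=\bar g_x+\bar g_u\theta'\phi'$ gives the identity of measures

$$
d\gamma'=\bar g_u\theta'\,\{d\phi'-f(t,\phi,\phi')\,dt\}. \tag{A.2}
$$

So $\gamma$ is concave if and only if $\phi''\le f(t,\phi,\phi')$ on $(0,L)$. The integer translates of $(0,L)$ cover $\mathbb R$. By periodicity, the condition therefore says that the singular part of $\phi''$ is nonpositive and its density is at most $f^*(t,\phi,\phi')$.

If $\alpha$ has profile $\psi$, then $\alpha_n$ has profile $\psi(\cdot+n)$. By (A.2), $\alpha_n''(\pi^n(x))$ has the sign of $\psi''(t)-f(t-n,\psi(t),\psi'(t))$, where $t=\theta(x)$. By (5), equation (6) says that $\max_n\alpha_n''(\pi^n(x))=0$ almost everywhere. This is equivalent to $\psi''=f^*(t,\psi,\psi')$. ∎

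It follows that $\mathcal S$ contains the constants and is closed under pairwise minima and uniform limits.

A *foliation* is a family $(\phi_s)_{s\in\mathbb R}$ of periodic functions, jointly continuous in $(s,t)$, such that each map $s\mapsto\phi_s(t)$ is an increasing bijection of $\mathbb R$. Let $\varsigma(t,u)$ be the index $s$ with $\phi_s(t)=u$. This function is continuous, and $s\mapsto M(\phi_s)$ is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$.

**Lemma 2.** *$\tilde g\in\mathcal G_I(\emptyset)$ if and only if there is a foliation such that*

$$
\tilde g(x,M(\phi_s))=\bar g(x,\phi_s(\theta(x)))\quad\text{for all }x\text{ and }s.
$$

*Proof.* If $\tilde g\in\mathcal G_I(\emptyset)$, then $\tilde g(\cdot,\Phi(s))$ is invariant and has mass $\Phi(s)$. By Assumption 2, the profiles of these curves form a foliation.

Conversely, take a foliation, define $\tilde g$ by the display, and let $m(s)=M(\phi_s)$. Put $\tilde\epsilon=m(\varsigma(\tau,U))$. This is a function of $(\epsilon,\eta)$, so $(\tilde\epsilon,\eta)$ is independent of $Z$. We have

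$$
P(\tilde\epsilon\le m(s)\,|\,\eta)=F_{\epsilon|\eta}(\Phi(\phi_s(\tau))\,|\,\eta).
$$

Thus $\tilde\epsilon$ is uniform and Assumption 1 holds. Assumption 2 holds for $\tilde g$ by construction. Finally, $\tilde g(X,\tilde\epsilon)=\bar g(X,U)=Y$, and the first stage is unchanged. ∎

Call a foliation *concave* if all its members are in $\mathcal S$. Let $\mathcal L$ be the set of members of concave foliations. By Lemmas 1 and 2, the curves $\tilde g(\cdot,e)$ with $\tilde g\in\mathcal G_I^C$ correspond exactly to the elements of $\mathcal L$ with mass $e$.

### A.2 Comparison and local replacement

**Lemma 3.** *Let $w$ be Lipschitz on an interval $[a,b]$ of length $\ell$, with $w''\le C(|w|+|w'|)$ in the sense of distributions.*

*(i) If $w\ge0$ and $w$ vanishes at an interior point, then $w\equiv0$.*

*(ii) If $w(a),w(b)\ge0$ and $C\ell^2\exp(C\ell)<1$, then $w\ge0$.*

*Proof.* Let $t_0$ be an interior minimum point. Since $w'(t_0+)\le w'(t_0-)$, both one-sided derivatives vanish. Put $\mu(t)=\exp(-C\int_{t_0}^t\operatorname{sgn}w')$. Then $(\mu w')'\le C\mu|w|$. Integrating twice gives

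$$
w(t)-w(t_0)\le C\ell\exp(C\ell)\int_{t_0}^t|w|\qquad(t\ge t_0). \tag{A.3}
$$

In case (i), Gronwall's inequality gives $w=0$ to the right of $t_0$. Reflection gives the same to the left.

In case (ii), suppose that the minimum is $-m<0$. Apply (A.3) at the first zero to the right of $t_0$. This gives $m\le C\ell^2\exp(C\ell)\,m$, a contradiction. ∎

On a compact interval, a supersolution minus a solution satisfies the differential inequality of Lemma 3 for some $C$.

**Lemma 4.** *Let $(\phi_s)$ be a foliation with $\phi_s\in\mathcal S$ for $s\ge s_0$. If a solution $\psi$ on $[a,b]$ satisfies $\psi\le\phi_{s_0}$ at $a$ and $b$, then $\psi\le\phi_{s_0}$ on $[a,b]$.*

*Proof.* Let $s^*=\max_{t\in[a,b]}\varsigma(t,\psi(t))$, and suppose that $s^*>s_0$. Then $\phi_{s^*}-\psi$ is nonnegative, is positive at $a$ and $b$, and vanishes somewhere. This contradicts Lemma 3 (i). ∎

Let $\mathcal S_R=\{\phi\in\mathcal S:|\phi|\le R\}$. The corresponding curves are concave and uniformly bounded on $\mathcal X$. They are therefore uniformly Lipschitz on $\theta^{-1}([1/2,3/2])$. By periodicity, the members of $\mathcal S_R$ have a common Lipschitz constant $\Lambda=\Lambda(R)$.

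**Lemma 5.** *For each $R$ there is $\ell_R\in(0,1)$ with the following property. To each $\phi\in\mathcal S_R$ and each compact interval $I$ of length $|I|\le\ell_R$, one can assign $\phi^I\in\mathcal S$ that is a solution on $I$, equals $\phi$ outside $I+\mathbb Z$, and satisfies:*

*(i) $\phi-(2\Lambda+1)|I|\le\phi^I\le\phi$.*

*(ii) If $I'\subset I$, then $\phi^I\le\phi^{I'}$.*

*(iii) If $\phi<\psi$ everywhere, then $\phi^I<\psi^I$ everywhere.*

*(iv) $\phi^I$ depends continuously, in the supremum norm, on $\phi$ and the endpoints of $I$.*

*Proof.* **Step 1: construction.** If $I$ is a point, set $\phi^I=\phi$. Otherwise, truncate the arguments $u$ and $p$ of $f^*$ at $\pm(R+1)$ and $\pm(\Lambda+1)$. The resulting function $\tilde f$ is bounded by some $C\ge1$ and is $C$-Lipschitz in $(u,p)$. Set $\ell_R=1/(4C)$.

For $I=[a,b]$, map $\psi\in C^1(I)$ to the function that agrees with $\phi$ at $a$ and $b$ and has second derivative $\tilde f(t,\psi,\psi')$. A function that vanishes at $a$ and $b$, with second derivative bounded by $B$, has both value and slope bounded by $B|I|$. The map is therefore a contraction in $C^1(I)$.

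Its fixed point differs from the linear interpolant of $\phi(a)$ and $\phi(b)$ by at most one in value and in slope. Hence

$$
|\psi|\le R+1,\qquad|\psi'|\le\Lambda+1, \tag{A.4}
$$

and it solves the untruncated equation. Define $\phi^I$ by inserting this solution on each translate of $I$.

**Step 2: order properties.** Lemma 3 (ii) applies to any supersolution and solution that satisfy (A.4) on a subinterval of $I$. This gives $\phi^I\le\phi$, and uniqueness of the solution with the given boundary values subject to (A.4). The slope bounds give the rest of (i).

Since $\phi^I\le\phi$ with equality at $a$ and $b$,

$$
(\phi^I)'(a+)\le\phi'(a+)\le\phi'(a-),\qquad(\phi^I)'(b-)\ge\phi'(b-)\ge\phi'(b+).
$$

Thus the derivative has no upward jump at either junction, and $\phi^I\in\mathcal S$.

Comparison on $I'$, together with $\phi^I\le\phi$, gives (ii). Comparison on $I$, followed by Lemma 3 (i), gives (iii).

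**Step 3: continuity.** Let $(\phi_n,I_n)\to(\phi,I)$. If $I$ is a point, use (i). Otherwise, the functions $\phi_n^{I_n}$ satisfy (A.4) and have second derivatives bounded by $C$ on $I_n$. Every subsequence has a further subsequence that converges uniformly, and in $C^1$ on compact subsets of the interior of $I$. The limit equals $\phi$ off the interior of $I+\mathbb Z$, is a solution on $I$, and satisfies (A.4). By uniqueness, it is $\phi^I$. ∎

The next lemma is the main step. It shows that a local replacement in one quantile curve can be accommodated by all the other quantile curves.

**Lemma 6.** *$\mathcal L$ contains the constants and is closed under pairwise minima. If $\phi\in\mathcal L$, $\max|\phi|<R$, and $|I|\le\ell_R$, then $\phi^I\in\mathcal L$.*

*Proof.* The constants form a concave foliation. Given two elements of $\mathcal L$, shift the indices of their foliations so that they are $\phi_0$ and $\psi_0$. Then $(\min\{\phi_s,\psi_s\})_s$ is a concave foliation.

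Now let $\phi=\phi_0$, and choose $\sigma>0$ such that $|\phi_s|\le R$ for $|s|\le\sigma$. For $I=[a,b]$, put

$$
I_s=[a,\ b-(b-a)s/\sigma],\qquad\beta(s)=\sigma\{\exp(s)-1\}.
$$

Define

$$
\psi_s=\begin{cases}
\min\{\phi^I_{\beta(s)},\ R+s\}, & s\le0,\\[2pt]
\phi_s^{I_s}, & 0\le s\le\sigma,\\[2pt]
\phi_s, & s\ge\sigma.
\end{cases}
$$

The formulas agree at $s=0$, where they give $\phi^I$, and at $s=\sigma$. Each $\psi_s$ is in $\mathcal S$, and the family is continuous by Lemma 5 (iv).

For $s\le0$, both terms in the minimum are strictly increasing in $s$. For $0\le s<s'\le\sigma$, Lemma 5 (iii) and (ii) give

$$
\phi_s^{I_s}<\phi_{s'}^{I_s}\le\phi_{s'}^{I_{s'}} .
$$

Finally, $\psi_s\to\pm\infty$ as $s\to\pm\infty$. Hence $(\psi_s)$ is a concave foliation. ∎

**Lemma 7.** *Let $\omega$ be either a continuous periodic function, or the function equal to a number $u$ on $t_0+\mathbb Z$ and to $-\infty$ elsewhere. Put*

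$$
\mathcal L_\omega=\{\phi\in\mathcal L:\omega\le\phi\le\max\omega\},\qquad\hat\omega=\inf_{\phi\in\mathcal L_\omega}\phi .
$$

*Then $\hat\omega$ is the uniform limit of a decreasing sequence in $\mathcal L_\omega$. The set $\{\hat\omega=\omega\}$ is closed, periodic, and nonempty. On the closure of each component of its complement, $\hat\omega$ is a solution.*

*Proof.* **Step 1.** The set $\mathcal L_\omega$ contains the constant $\max\omega$. We claim that it is uniformly bounded below. This is clear for continuous $\omega$.

In the other case, take $t_0\in(0,1]$, so that $J=\theta^{-1}([t_0,t_0+1])$ is a compact subinterval of $\mathcal X$. Let $y_*\in\mathcal Y$ be the smaller of the values of $\bar g(\cdot,u)$ at the endpoints of $J$. By concavity, the curve of any $\phi\in\mathcal L_\omega$ is at least $y_*$ on $J$. Hence $\phi\ge\min_{x\in J}\bar g^{-1}(x,y_*)>-\infty$, where the inverse is taken in $u$.

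Thus there is $R$ such that $\max|\phi|\le R-1$ on $\mathcal L_\omega$. The family is uniformly Lipschitz and closed under minima. Its infimum is therefore the uniform limit of a decreasing sequence $\phi_n\in\mathcal L_\omega$, and belongs to $\mathcal S_R$. The contact set $\{\hat\omega=\omega\}$ contains the maximizers of $\omega$. It is closed because $\omega$ is upper semicontinuous.

**Step 2.** Suppose that $\hat\omega(t)>\omega(t)$. Choose an interval $I$ with $t$ in its interior, so short that $|I|\le\ell_R$ and $\hat\omega-(2\Lambda+1)|I|\ge\omega$ on $I$. Lemmas 5 (i) and 6 give $\phi_n^I\in\mathcal L_\omega$. Hence

$$
\hat\omega\le\phi_n^I\le\phi_n .
$$

Letting $n\to\infty$ and using Lemma 5 (iv), we obtain $\hat\omega^I=\hat\omega$. So $\hat\omega$ is a solution near $t$.

Because $\hat\omega$ is bounded and Lipschitz, the equation bounds its second derivative on the whole component containing $t$. It is therefore a solution on the closure of that component. ∎

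### A.3 Proofs of the theorems

**Proof of Theorem 1.** **Step 1: inclusions.** The first inclusion is immediate. The second follows from Lemmas 1, 2, and 4.

**Step 2: density.** Let $\gamma\in\Gamma_e$ have profile $\omega$. Suppose that $\hat\omega\ne\omega$. After an integer translation, some component $(a,b)$ of $\{\hat\omega>\omega\}$ has $0<a\le1$ and $b\le a+1<L$. By Lemmas 7 and 1, the restriction of $\hat\omega$ to $[a,b]$ is the profile of a chord. This chord has its endpoints on $\gamma$ and lies strictly above $\gamma$ in between, contradicting the chord property.

Hence there are $\phi_n\in\mathcal L_\omega$ that decrease uniformly to $\omega$. It remains to correct their masses. Since $M(\phi_n)\ge e$, continuity gives $c_n\le\max\omega$ with

$$
M(\min\{\phi_n,c_n\})=e .
$$

If $c_n\le c<\max\omega$ along a subsequence, then $e\le M(\min\{\omega,c\})<M(\omega)=e$, which is impossible. So $c_n\to\max\omega$. The functions $\min\{\phi_n,c_n\}$ are in $\mathcal L$, have mass $e$, and converge uniformly to $\omega$. By Assumption 5, their curves converge uniformly to $\gamma$. This proves density and the formulas for the endpoints.

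**Step 3: the set is an interval.** Let $(\phi_s)$ be a concave foliation with $M(\phi_0)=e$. For $r\in\mathbb R$, the family $(\min\{\phi_s,s+r\})_s$ is a concave foliation. Its masses are continuous in $(r,s)$ and strictly increasing in $s$, so its member of mass $e$ depends continuously on $r$. That member is $\phi_0$ for large $r$, and the constant $\Phi^{-1}(e)$ for very negative $r$. Thus every attainable value is joined to $g(x,e)$ by attainable values. ∎

**Proof of Theorem 2.** Write $y=\bar g(x,u)$, and apply Lemma 7 to the function equal to $u$ on $\theta(x)+\mathbb Z$ and to $-\infty$ elsewhere. Then $\hat\omega$ is the profile of a loop through $(x,y)$. By Lemma 4, the profile of any such loop lies below every member of $\mathcal L_\omega$, and hence below $\hat\omega$. Thus the highest loop exists and $G_x(y)=M(\hat\omega)$.

If $G_x(y)<e$, some member of $\mathcal L_\omega$ has mass $e'<e$. The corresponding $\tilde g\in\mathcal G_I^C$ satisfies

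$$
\tilde g(x,e)>\tilde g(x,e')=y. \tag{A.5}
$$

Hence $\overline B(x,e)\ge\sup\{y:G_x(y)<e\}$.

Conversely, let $\tilde g\in\mathcal G_I^C$ and $e'<e$. By Lemma 4, the highest loop through $(x,\tilde g(x,e'))$ lies below $\tilde g(\cdot,e')$. So $G_x(\tilde g(x,e'))\le e'<e$. Letting $e'\uparrow e$ gives the reverse inequality. ∎

**Proof of Theorem 3.** Put $c=\Phi^{-1}(e)$. By (A.1), $f(t,c,0)=-\bar g_{xx}/(\bar g_u\theta'^2)\ge0$. Hence (iii) holds if and only if the constant $c$ is a solution on $\mathbb R$.

Assume (iii), and let $\phi\in\mathcal L$ have mass $e$. Then $\phi(t_0)\ge c$ for some $t_0$. Lemma 4 on $[t_0,t_0+1]$ gives $\phi\ge c$. Equality of masses then gives $\phi\equiv c$. This proves (i), which implies (ii).

If (iii) fails, fix any $x$. The highest loop through $(x,g(x,e))$ has a profile $\hat\omega\le c$. It differs from $c$, because it is a solution over a full period. Thus $G_x(g(x,e))<e$, and (A.5) shows that (ii) fails. ∎

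**Proof of Theorem 4.** Let $\epsilon$, $\eta$, and $Z$ be mutually independent. Then $\mathcal X=(0,3)$ and $\pi(x)=x-1$. We take $\theta(x)=x$, so that $M(\phi)=\int_0^1\Phi(\phi(t))\,dt$. Put $c=\Phi^{-1}(1-\delta)$.

**Step 1: competing profiles.** Fix $r$ with $1-\delta<2r<1$. Choose a smooth periodic $v$ with

$$
v(t)=r^2-t^2\quad(|t|\le r),\qquad v(t)\le0\quad(r\le|t|\le1/2).
$$

For $A>0$ and $a\in\mathbb R$, the functions $s+Av(\cdot-a)$ form a foliation. Their masses $m(s)=\int_0^1\Phi(s+Av)$ do not depend on $a$. As $A\to\infty$,

$$
\liminf m(-c-1)\ge2r>1-\delta,\qquad m(c-Ar^2)\to0 .
$$

Fix $A$ so large that $m(-c-1)>1-\delta$ and $m(c-Ar^2)<\delta$. The smooth function $s(e)=m^{-1}(e)$ then satisfies

$$
s(e)<-c-1\quad(e\le1-\delta),\qquad s(e)+Ar^2>c\quad(e\ge\delta). \tag{A.6}
$$

**Step 2: the true model.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-c-1]$ and equals one on $[-c,\infty)$. Choose a smooth periodic $W$ with $W''\le1$ everywhere and $W''=1$ on $[0,1/2]$. Such a $W$ is obtained by twice integrating a suitable periodic function of mean zero.

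Set $K=A\|v''\|_\infty+1$ and $\nu=N+1/2$, where $N$ is a large integer. Define

$$
\bar g(x,u)=u+K\Big(4x-\frac{x^2}2\Big)+\frac K{\nu^2}\,\chi(u)\,W(\nu x). \tag{A.7}
$$

For large $N$, both $\bar g_u$ and $\bar g_x$ are positive on $[0,3]\times\mathbb R$, and each $\bar g(x,\cdot)$ has range $\mathbb R$. Also,

$$
\bar g_{xx}=-K\{1-\chi(u)W''(\nu x)\}\le0 .
$$

So Assumptions 1–5 hold.

Every orbit contains two points at distance one. Their multiples by $\nu$ differ by $1/2$ modulo one, so $W''(\nu x)=1$ at one of the two points. For $u\ge-c$, we have $\bar g_{xx}=0$ at that point. Theorem 3 gives (i).

**Step 3: shape of the competitors.** Define

$$
\tilde g_a(x,e)=\bar g\big(x,\ s(e)+Av(x-a)\big).
$$

This function is smooth, and it belongs to $\mathcal G_I(\emptyset)$ by Lemma 2. Write $\phi=s(e)+Av(\cdot-a)$. Differentiating (A.7) gives

$$
\partial_x\tilde g_a=Av'(x-a)+K(4-x)+O(1/\nu),
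$$

$$
\partial_x^2\tilde g_a=Av''(x-a)-K\{1-\chi(\phi(x))W''(\nu x)\}+O(1/\nu).
$$

The remainders are uniform in $(x,e,a)$, because $A$ and $K$ are fixed and $\chi$, $v$, and $W$ have bounded derivatives.

Since $\|v'\|_\infty\le\|v''\|_\infty$, the first derivative is at least $1-O(1/\nu)$. For the second derivative, let $e\le1-\delta$ and consider two cases.

- If $\chi(\phi(x))>0$, then $\phi(x)>-c-1$. By (A.6), $v(x-a)>0$, and so $v''(x-a)=-2$. Hence $\partial_x^2\tilde g_a\le-2A+O(1/\nu)$.
- If $\chi(\phi(x))=0$, then $\partial_x^2\tilde g_a\le A\|v''\|_\infty-K+O(1/\nu)=-1+O(1/\nu)$.

For large $N$, every $\tilde g_a$ is therefore increasing in $x$ and belongs to $\mathcal G_I((0,1-\delta])$.

**Step 4: attainable values.** Fix $x$ and $e\in[\delta,1-\delta]$. As $a$ varies, $s(e)+Av(x-a)$ takes every value in $[s(e),s(e)+Ar^2]$. By (A.6), this interval contains $[-c,c]$. This proves (ii). ∎

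**Proof of Remark 2.** Replace $\chi$ in (A.7) by $(1-\lambda/K)\chi$. Then $\bar g_{xx}\le-\lambda$, and Steps 1, 3, and 4 above are unchanged. For $u\ge-c$, we have $\bar g_u=1$ and $f^*(t,u,p)=\lambda$.

Let $\phi\in\mathcal L$ have mass $e$, with maximum $u^*$ attained at $t_0$. Then $u^*\ge\Phi^{-1}(e)\ge-c+\lambda/8$. The parabola

$$
u^*-\tfrac\lambda2(t-t_0)(t_0+1-t)
$$

is therefore a solution on $[t_0,t_0+1]$. Lemma 4 gives $\phi\ge u^*-\lambda/8\ge-c$. The range of $\phi$ contains $\Phi^{-1}(e)$, so $|\phi-\Phi^{-1}(e)|\le\lambda/8$. Since $\bar g_u=1$ in this region, the claim follows. ∎

**Proof of Theorem 5.** Here $\mathcal X=(0,1+\rho)$ and $\pi(x)=x-\rho$, and Assumptions 1–5 hold for $\rho<1$. Take $\theta(x)=x/\rho$. Put

$$
c=\Phi^{-1}(e),\qquad\kappa(u)=\min_{x\in[0,1]}\frac{-\bar g_{xx}(x,u)}{\bar g_u(x,u)} .
$$

The function $\kappa$ is positive and locally Lipschitz, and $D(x,e)=\kappa(c)\bar g_u(x,c)$.

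**Step 1: two expansions.** Formula (A.1) becomes

$$
f=-(\rho^2\bar g_{xx}+2\rho\,\bar g_{xu}\,p+\bar g_{uu}\,p^2)/\bar g_u .
$$

Every orbit comes within $\rho$ of every point of $[0,1]$. Hence, uniformly in $t$, for bounded $u$ and $p=O(\rho^2)$,

$$
f^*(t,u,p)=\rho^2\kappa(u)+O(\rho^3). \tag{A.8}
$$

Let $j(\xi,u)$ be the density of $(k(\eta),U)$. By (b) and dominated convergence, uniformly over periodic $w$ with a given bound,

$$
M(c+\rho^2w)-e=\rho^2\int_0^1w(\xi/\rho)\,j(\xi,c)\,d\xi+o(\rho^2).
$$

Approximate $j(\cdot,c)$ in $L^1$ by step functions, and use $\int_0^1j(\xi,c)\,d\xi=\Phi'(c)$. With the same uniformity, we obtain

$$
M(c+\rho^2w)=e+\rho^2\Phi'(c)\int_0^1w+o(\rho^2). \tag{A.9}
$$

**Step 2: Ishihara's bounds.** Let $q$ be the even periodic function with $q(s)=s(1-s)/2$ on $[0,1]$. Its mean is $1/12$. With $y=\bar g(x,u)$, $y'=\bar g(x',u')$, and $a=\pi^n(x')$, inequality (3) reads

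$$
(1-s)\bar g(a,u')+s\,\bar g(a+\rho,u')\le\bar g(a+s\rho,u).
$$

The left side is increasing in $u'$. For bounded $u'$, it equals

$$
\bar g(a+s\rho,u')+\rho^2q(s)\,\bar g_{xx}(a+s\rho,u')+O(\rho^3).
$$

Also, $s\equiv(x-x')/\rho$ modulo one, and the admissible points $a+s\rho$ come within $O(\rho)$ of every point of $[0,1]$. The largest admissible $u'$ is therefore

$$
u'=u+\rho^2\kappa(u)\,q\big((x-x')/\rho\big)+O(\rho^3),
$$

uniformly in $x$, $x'$, and bounded $u$. The map $T^{CL}_{x',x}$ has the same expansion with a minus sign. Applying (A.9) and monotonicity in $u$ gives, uniformly on $\mathcal X$,

$$
b^L=g-\rho^2D/12+o(\rho^2),\qquad b^U=g+\rho^2D/12+o(\rho^2). \tag{A.10}
$$

By (a), $g-\rho^2D/12$ is concave in $x$ for small $\rho$. Its linear interpolants thus lie below it, and they approach it as $x_1,x_2\to x$. This proves the expansion of $B^{CL}$. Letting $x_1\to x$ in the definition of $B^{CU}$, and using (4), gives

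$$
\overline B\le B^{CU}\le g+\rho^2D/12+o(\rho^2). \tag{A.11}
$$

**Step 3: the improved lower bound.** Let $\phi\in\mathcal L$ have mass $e$ and curve $\gamma$. All estimates below are uniform in $\phi$. By (4) and (A.10), $\phi=c+\rho^2\kappa(c)w$ with $w=O(1)$. By (A.9), $\int_0^1w=o(1)$.

The difference $d=\gamma-g(\cdot,e)$ is $O(\rho^2)$ and satisfies $d''\le C$ for a constant $C$. Hence, at almost every $\xi\in[1/4,3/4]$,

$$
d(\xi\pm\rho)\le d(\xi)\pm\rho\,d'(\xi)+C\rho^2/2,
$$

so $d'(\xi)=O(\rho)$. Since

$$
d'=\bar g_x(\xi,\phi)-\bar g_x(\xi,c)+\bar g_u\,\phi'/\rho,
$$

periodicity gives $\phi'=O(\rho^2)$ almost everywhere. Now (A.8) yields $w''\le\beta_\rho$, where $\beta_\rho=1+O(\rho)$. For any $t_0$,

$$
w(t_0+t)+w(t_0-t)\le2w(t_0)+\beta_\rho t^2 .
$$

Integration over $t\in[0,1/2]$ gives $\int_0^1w\le w(t_0)+\beta_\rho/24$. Therefore

$$
\underline B\ge g-\rho^2D/24+o(\rho^2). \tag{A.12}
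$$

**Step 4: attainment.** The periodic function equal to $t^2/2-1/24$ on $[-1/2,1/2]$ has mean zero, distributional second derivative at most one, minimum $-1/24$, and maximum $1/12$. Mollify it and multiply it by a number $\beta<1$ close to one. This gives a smooth periodic $w$ with mean zero and $w''\le\beta$, whose extreme values are as close as desired to $-1/24$ and $1/12$.

Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one near $c$ and has compact support in $\{s:\kappa(s)>\beta\kappa(c)\}$. Set

$$
\phi_s(t)=s+\rho^2\kappa(c)\,\zeta(s)\,w(t-a).
$$

For small $\rho$, this is a foliation for every $a$. Its members are in $\mathcal S$, by (A.8) when $s$ is in the support of $\zeta$, and because they are constant otherwise.

By (A.9), the member of mass $e$ has $s=c+o(\rho^2)$, uniformly in $a$. Choose $a$ so that $x/\rho-a$ is a minimizer or a maximizer of $w$. This shows that the constants in (A.12) and (A.11) are attained to leading order, and proves the remaining three expansions. The ratio of lengths tends to $(1/8)/(1/6)=3/4$. ∎
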